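\documentclass[oneside,english]{amsart}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\def\M{\mathcal M}
\def\K{\mathcal K}
\def\Ex{\mathcal E}
\def\W{\mathcal W}
\def\E{\mathbb E}
\def\e{\mathbf e}
\def\z{\mathfrak z}
\def\p{\mathfrak p}
\def\w{\mathsf w}
\def\EL{\mathsf S}
\def\d{\,\mathrm d}
\def\TV{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[The Limit Shape of Isoperimetric Minimizers]{The Limit Shape of Isoperimetric Minimizers in the Large Deviations Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\M,\nu)$ be a closed connected Riemannian manifold with a smooth positive probability density, and fix $\alpha>0$. We determine the shape of the isoperimetric minimizers of measure $e^{-n\alpha}$ in $(\M^n,\nu^{\otimes n})$, up to a symmetric difference of measure $o(e^{-n\alpha})$. The shape is a paraboloid $\{\sum_if_i(x_i)-\frac12Q(\mathbf x)\ge t\}$. The measures $e^{f_i}\nu$ saturate the nonlinear log-Sobolev inequality with total deficit $o(1)$, and $Q$ is an explicit nonnegative quadratic form in the empirical fluctuations. The quadratic term cannot be removed: minimizers stay at a positive relative distance from all coordinate half-spaces, including the conditional typical sets that attain the leading order of the profile. We also compute the squared ratio of the profile to the volume up to an additive $o(1)$. These results need no curvature, uniqueness or nondegeneracy assumption. For the cubic torus and the hypercube, the limit shape is unique up to isometries and is generated by one solution of an ordinary differential equation.
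\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An isoperimetric problem asks for the least perimeter at a given volume, and for the sets that achieve it. For exponentially small subsets of a high power of a manifold, the least perimeter is known to leading order. This paper identifies the sets.

Let $\M$ be a closed connected Riemannian manifold and $\nu=e^{-V}\mathrm{vol}$ a probability measure with $V\in C^\infty(\M)$. We give $\M^n$ the product metric and the measure $\nu_n=\nu^{\otimes n}$. The weighted Laplacian of $\nu$ or of $\nu_n$ is denoted by $L$. The profile $I_n(a)$ is the least weighted perimeter of a set of measure $a$, and a \emph{minimizer} is a set attaining it. For $\mu=\rho\nu$, the relative entropy and the Fisher information are
\[
D(\mu\|\nu)=\int\rho\ln\rho\d\nu,\qquad I(\mu\|\nu)=\int\frac{|\nabla\rho|^2}{\rho}\d\nu .
\]
Let $\breve\Theta$ be the lower convex envelope of $\Theta(\alpha)=\inf\{I(\mu\|\nu):D(\mu\|\nu)\ge\alpha\}$. Throughout, $\alpha>0$ is fixed and $a_n=e^{-n\alpha}$.

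Under nonnegative Bakry--\'Emery--Ricci curvature, Yu \cite{Y1} proved that
\begin{equation}\label{yu}
I_n(a_n)/a_n=(1+o(1))\sqrt{n\breve\Theta(\alpha)} .
\end{equation}
This value is attained asymptotically by \emph{coordinate half-spaces} $\{\sum_if_i(x_i)\ge t\}$ built from extremizers $e^{f_i}\nu$ of the nonlinear log-Sobolev inequality $\breve\Theta(D)\le I$. Gaussian half-spaces and Euclidean balls are of this form, and Yu suggested that the extremizers might identify the minimizers in general. Formula \eqref{yu} is too coarse to decide this, since a union of any bounded number of minimizers also attains it. The shape becomes visible when the perimeter is known with relative error $o(1/n)$.

\subsection{Main Results}

The function $\breve\Theta$ is differentiable on $(0,\infty)$; see Section \ref{s2}. Put
\[
\vartheta=\breve\Theta(\alpha),\qquad \lambda=\tfrac12\breve\Theta'(\alpha),\qquad c=2\lambda\alpha-\vartheta .
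\]
The \emph{deficit} $\delta(\mu)=I(\mu\|\nu)-2\lambda D(\mu\|\nu)+c$ is nonnegative, and $\Ex=\{\delta=0\}$ is the set of \emph{extremizers}.

\subsubsection{Limit Shape}

Let $\mu_i=e^{f_i}\nu$, $i\in[n]$, be probability measures with smooth $f_i$, not all zero. Set
\[
\Pi=\bigotimes_i\mu_i,\qquad F(\mathbf x)=\sum_if_i(x_i),\qquad \ell^2=\sum_iI(\mu_i\|\nu),\qquad L_\Pi=L+\nabla F\cdot\nabla .
\]
For a function $h=h(z)$ of polynomial growth, define
\[
G_h=\ell^{-1}h(-L_\Pi)(F-\E_\Pi F),\qquad \varpi_\Pi(h)=\E_\Pi[\nabla G_h\cdot\nabla G_1].
\]
Each $G_h$ is a sum of functions of one coordinate, and $\varpi_\Pi$ is a probability measure on the positive spectrum of $-L_\Pi$. For such a measure $\varpi$ and $t>0$, let
\begin{equation}\label{ht}
\phi_t(z)=\frac1{(z-\lambda/2)^2+t^2},\qquad h_t=t\sqrt{\frac{2}{\pi\varpi(\phi_t)}}\,\big(\phi_t-\varpi(\phi_t)\big).
\end{equation}
Let $(\mathcal G_h)$ be the centered Gaussian process with $\E\,\mathcal G_h\mathcal G_k=\varpi(hk/z)$, and let
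\[
\z(\varpi)=\big(2\pi\varpi(1/z)\big)^{-1/2}\,\E\Big[\exp\Big(-\frac12\int_0^\infty\mathcal G_{h_t}^2\d t\Big)\Bigm|\mathcal G_1=0\Big].
\]

\begin{defn}
With $\varpi=\varpi_\Pi$ and $Q=\int_0^\infty G_{h_t}^2\d t$, the \emph{paraboloid} of $\Pi$ is
\[
B(\Pi)=\big\{F-\tfrac12Q\ge n\alpha-\tfrac12\ln(n\vartheta)+\ln\z(\varpi)\big\}\subseteq\M^n .
\]
\end{defn}

An extremizer $\mu=e^f\nu$ is \emph{nondegenerate} if every solution of $-L_\mu g=\lambda g$ has the form $Xf$, where $X$ is a Killing field preserving $\nu$ (possibly $X=0$).

\begin{thm}[Limit Shape]\label{shape}
Let $(\M,\nu)$ be a closed weighted manifold as above, let $\alpha>0$, and let $A_n\subseteq\M^n$ be minimizers of measure $a_n$. There are products $\Pi_n=\bigotimes_i\mu_{n,i}$, with $\mu_{n,i}=e^{f_{n,i}}\nu$ and $\{f_{n,i}\}$ bounded in every $C^k(\M)$, such that
\[
\sum_i\delta(\mu_{n,i})\to0,\qquad \sum_iD(\mu_{n,i}\|\nu)=n\alpha+o(\sqrt n),\qquad \frac{\nu_n(A_n\triangle B(\Pi_n))}{\nu_n(A_n)}\to0 .
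\]
If all extremizers are nondegenerate, one can take every $\mu_{n,i}$ in $\Ex$.
\end{thm}

Almost all the mass of $B(\Pi_n)$ lies within a bounded distance of its threshold in the variable $F$, and $Q$ is of order one there. On a closed manifold this correction always matters.

\begin{thm}[Half-Spaces Are Not the Limit Shape]\label{nohalf}
In the setting of Theorem \ref{shape} there is $c_0>0$ such that, for all large $n$, all minimizers $A_n$ of measure $a_n$, all measurable $g_i:\M\to\mathbb R$ and all $t\in\mathbb R$,
\[
\nu_n\big(A_n\triangle\{\textstyle\sum_ig_i(x_i)\ge t\}\big)\ge c_0\,a_n .
\]
\end{thm}

\subsubsection{Exact Asymptotics of the Profile}

With $\bar z=\varpi(z)$, define
\begin{equation}\label{wdef}
\w(\varpi)=2\int_0^\infty\varpi(h_t^2)\d t+2(\lambda-\bar z)+2\lambda\ln\z(\varpi).
\end{equation}
Let $\mathscr P_\alpha$ be the set of probability measures $\p$ on $\Ex$ with $\int D(\mu\|\nu)\d\p(\mu)=\alpha$. For $\p\in\mathscr P_\alpha$ put $\varpi_\p=\vartheta^{-1}\int I(\mu\|\nu)\varpi_\mu\d\p(\mu)$, and let $\w_*=\min_{\p\in\mathscr P_\alpha}\w(\varpi_\p)$.

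\begin{thm}[Exact Asymptotics]\label{profile}
In the setting of Theorem \ref{shape},
\[
\big(I_n(a_n)/a_n\big)^2=n\vartheta-\lambda\ln(n\vartheta)+2\lambda+\w_*+o(1).
\]
\end{thm}

\begin{example}[Gaussian and Lebesgue Measures]
These two noncompact cases lie outside our theorems, but they explain the formulas. The form $Q$ vanishes when $\varpi$ is a point mass. For an extremizer, this means that $|\nabla f|^2$ is an affine function of $f$. It happens for linear $f$ in Gauss space and for quadratic $f$ in Euclidean space. In Gauss space $\lambda=1$ and $\varpi=\delta_1$, so the expression in Theorem \ref{profile} becomes $2n\alpha-\ln(4\pi n\alpha)+2$. This agrees with the Gaussian profile.
\end{example}

\subsubsection{Torus and Hypercube}

\begin{cor}\label{cube}
Let $\M=\mathbb R/2\pi\mathbb Z$ with the uniform measure, and let $\alpha>0$. Then $\Ex$ consists of the translates of one measure $\mu=e^f\nu$. Here $f$ is the unique even $2\pi$-periodic solution of $2f''+f'^2+2\lambda f=c$ that is strictly decreasing on $[0,\pi]$.
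\begin{enumerate}
\item Minimizers of measure $a_n$ in $\M^n$ differ from a translate of $B(\mu^{\otimes n})$ by measure $o(a_n)$.
\item Minimizers of relative perimeter in $[0,\pi]^n$ with volume fraction $a_n$ differ from $B(\mu^{\otimes n})\cap[0,\pi]^n$ by volume fraction $o(a_n)$, after a symmetry of the cube.
\end{enumerate}
\end{cor}

\subsection{Related Works}

\begin{itemize}\item\textbf{Isoperimetry}\end{itemize}
The closest works are \cite{Y1} and its sequel \cite{Y2}. The latter simplifies the proof of \eqref{yu} and finds the leading term in the moderate deviations and small-volume regimes. Both allow noncompact factors, which we do not. Yu \cite{Y3} also studies volumes near the points where the profile touches a Gaussian lower bound, and identifies slabs as the minimizers in the cube there; see Glaudo \cite{Gl} for fixed dimension. For fixed $n$ and sufficiently small volume, the minimizers in the cube are balls about a vertex \cite{RV}. Milman \cite{Mi2} showed that tubes about faces do not account for all minimizers when $n\ge10$. We are not aware of an earlier description of minimizers of measure $e^{-n\alpha}$ for a closed factor.

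\begin{itemize}\item\textbf{Log-Sobolev Inequalities}\end{itemize}
Existence and regularity of extremizers on closed manifolds go back to Rothaus \cite{Ro}. Our inequalities on hypersurfaces are related to the Euclidean ones of Ecker \cite{Ec} and Brendle \cite{Br}. Eldan, Lehec and Shenfeld \cite{ELS} describe measures of small Gaussian log-Sobolev deficit by mixtures. Proposition \ref{decomp} has a similar purpose. It uses conditioning on random coordinates, as in \cite{RT}, and the dual total correlation, whose link with mixtures of products is due to Austin \cite{Au}.

\begin{itemize}\item\textbf{Mean-Field Limits}\end{itemize}
A product state with a quadratic correction, given by an operator square root, is the structure of Bogoliubov's theory of the Bose gas \cite{LNSS}. We use that theory only as an analogy. Lemma \ref{contr} is an asymptotic analogue of the contraction theorems of Caffarelli \cite{Ca} and of Kim and Milman \cite{KM}.

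\subsection{Proof Idea and Paper Organization}

For a minimizer with perimeter $P$ and weighted mean curvature $H$, we study
\[
\W=H^2+2\lambda\ln P+nc .
\]
Unlike the ratio $P/a$, this quantity can be bounded below using only a typical part of the boundary. Since $H=I_n'$, such a bound is a differential inequality for the profile.

Section \ref{s2} shows that a measure of bounded deficit on $\M^n$ is close to a mixture of nearly extremal products. Section \ref{s3} develops the Gaussian calculus around one product. In Section \ref{s4} we smooth the surface measure by the heat flow of the product that fits it best, and compare that product with those found in Section \ref{s2}. This gives $\W\ge-C$ and locates the boundary. Section \ref{s5} replaces the smoothing by a thickening that loses only $o(1)$, and gives $\W\ge\w_*-o(1)$. Section \ref{s6} computes the perimeter of paraboloids. In Section \ref{s7} the two bounds meet, which proves Theorem \ref{profile}, and the case of equality gives Theorem \ref{shape}. Theorem \ref{nohalf} and Corollary \ref{cube} are proved in the appendices.

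Constants $C$ never depend on $n$. We usually omit the index $n$.

\section{From Log-Sobolev to Product Measures}\label{s2}

For a smooth function $F$ and a probability measure $\eta$ on $\M^n$, put
\[
\EL[F]=2LF+|\nabla F|^2+2\lambda F-nc,\qquad \delta_n(\eta)=I(\eta\|\nu_n)-2\lambda D(\eta\|\nu_n)+nc .
\]
By tensorization, $\delta_n\ge0$. If $\Pi=e^F\nu_n$ is a probability measure, integration by parts gives
\begin{equation}\label{change}
\delta_n(\eta)=I(\eta\|\Pi)-2\lambda D(\eta\|\Pi)-\int\EL[F]\d\eta .
\end{equation}
In particular, for $\mu=e^f\nu$ the function $r_\mu=\EL[f]+\delta(\mu)$ has $\mu$-mean zero, and $\rho^{1/2}=e^{f/2}$ solves
\begin{equation}\label{nls}
4L\rho^{1/2}+2\lambda\rho^{1/2}\ln\rho=(c-\delta(\mu)+r_\mu)\rho^{1/2}.
\end{equation}

We recall the standard facts behind \cite{Ro}. On $\M$, the entropy is continuous under weak $H^1$ convergence of $\rho^{1/2}$, and $D\le\epsilon I+C_\epsilon$ for each $\epsilon>0$. Nonzero nonnegative $H^1$ solutions of \eqref{nls} with smooth $r_\mu$ are positive and smooth. Thus $\Ex$ is nonempty, and $\EL[f]=0$ on $\Ex$. By \eqref{change} and the second variation, $-L_\mu$ has spectral gap at least $\lambda$ for $\mu\in\Ex$.

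All this holds if $2\lambda$ is any subgradient of $\breve\Theta$ at $\alpha$; the ordinary log-Sobolev inequality gives $\vartheta,\lambda>0$. The convex function $\lambda'\mapsto\max(2\lambda'D-I)$ has subgradient $2\alpha$ at $\lambda$. By compactness, $\alpha$ lies in the convex hull of the entropies of extremizers, so $\mathscr P_\alpha\neq\emptyset$. A measure in $\mathscr P_\alpha$ has mean deficit zero for every subgradient, and a nonconstant solution of $\EL[f]=0$ determines $\lambda$. Hence $\breve\Theta$ is differentiable at $\alpha$.

Define
\[
\bar\delta(\mu)=\delta(\mu)+\|e^{-L}(r_\mu-\nu(r_\mu))\|_{L^2(\nu)}^2\in[0,\infty],\qquad \K=\{\mu:\bar\delta(\mu)\le\epsilon_0\}.
\]
Then $\|r_\mu\|_{C^k}^2\le C_k\bar\delta(\mu)$ for all $k$. Elliptic estimates for \eqref{nls}, and the positivity of limiting solutions, show that $\K$ is compact in the $C^\infty$ topology of $f$. We fix $\epsilon_0>0$ so small that all spectral gaps on $\K$ are at least $3\lambda/4$. For $\Pi\in\K^n$ write $\bar\delta(\Pi)=\sum_i\bar\delta(\mu_i)$.

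For an \emph{additive} function $G=\sum_ig_i(x_i)$ write $\|G\|_k^2=\sum_i\|g_i\|_{C^k}^2$. We call $G$ a \emph{fluctuation} of $\Pi$ if $\mu_i(g_i)=0$ for all $i$. The difference of two log-densities from $\K$ solves a linear elliptic equation with uniformly smooth coefficients. Therefore, for $\Pi,\Pi'\in\K^n$,
\begin{equation}\label{ell}
\|F-F'\|_2^2\le C\Big(\sum_i\|\mu_i-\mu_i'\|_\TV^2+\bar\delta(\Pi)+\bar\delta(\Pi')\Big).
\end{equation}

\begin{lem}\label{one}
For every probability measure $\eta$ on $\M$ with finite Fisher information there is $\mu\in\K$ such that $D(\eta\|\mu)+\bar\delta(\mu)\le C\delta(\eta)$.
\end{lem}

\begin{proof}
If $\delta(\eta)>\epsilon_0/4$, any $\mu\in\Ex$ works, since $D(\eta\|\nu)\le C(1+\delta(\eta))$. Otherwise let $d(\mu,\eta)=\|e^L(\mu-\eta)\|_{L^2(\nu)}$, identifying measures with their densities, and let $\mu$ minimize $\delta(\mu)+d(\mu,\eta)^2$. The Euler--Lagrange equation says that $r_\mu-2e^{2L}(\mu-\eta)$ is constant. Hence $\bar\delta(\mu)=\delta(\mu)+4d^2\le4\delta(\eta)$ and $\int r_\mu\d\eta=-2d^2$. So $\mu\in\K$, and \eqref{change} gives
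\[
I(\eta\|\mu)\le2\lambda D(\eta\|\mu)+\delta(\eta).
\]
The function $w=\sqrt{\mathrm d\eta/\mathrm d\mu}$ is bounded in $H^1$. Fix a subcritical Sobolev exponent $p>2$. Then $D(\eta\|\mu)\le C\|w-1\|_{L^p}^2$, and for every $\epsilon>0$,
\[
\|w-1\|_{L^p}\le\epsilon\|\nabla w\|_{L^2}+C_\epsilon d(\mu,\eta).
\]
Indeed, otherwise a sequence of functions $(w-1)/\|w-1\|_{L^p}$ would converge in $L^p$ to some $g\ne0$ with $(w_\infty+1)g=0$, where $w_\infty\ge0$ is the limit of $w$. Thus $D(\eta\|\mu)\le\frac1{4\lambda}I(\eta\|\mu)+Cd^2$, and the lemma follows.
\end{proof}

Below, $I(\cdot\,;\cdot)$ denotes mutual information.

\begin{prop}[Decomposition into Products]\label{decomp}
Let $X\sim\eta$, where $\eta$ has a smooth positive density on $\M^n$. There are a random variable $\omega$ and products $\Pi_\omega=e^{F_\omega}\nu_n\in\K^n$ such that
\[
I(\omega;X)+\E\bar\delta(\Pi_\omega)\le C\delta_n(\eta),\qquad \E F_\omega(X)\ge D(\eta\|\nu_n)-C\delta_n(\eta).
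\]
If $\eta_\omega$ is the law of $X$ given $\omega$, then $\E D(\eta_\omega\|\Pi_\omega)\le C\delta_n(\eta)$. For every $\Pi\in\K^n$,
\begin{equation}\label{dist}
\E\|F_\omega-F\|_2^2\le C\big(\delta_n(\eta)+D(\eta\|\Pi)+\bar\delta(\Pi)\big).
\end{equation}
\end{prop}

\begin{proof}
Write $D=D(\eta\|\nu_n)$ and $\delta_n=\delta_n(\eta)$. Let $S_t$ contain each index independently with probability $t$. Let $\eta_{i|S}$ be the law of $X_i$ given $X_{S\setminus\{i\}}$, and put $q(t)=\sum_i\E D(\eta_{i|S_t}\|\nu)$. By convexity $q$ is nondecreasing, and the chain rule in a random order gives $\int_0^1q=D$. Convexity of Fisher information gives $\sum_i\E I(\eta_{i|S_t}\|\nu)\le I(\eta\|\nu_n)$. As $\delta\ge0$, it follows that
\[
q(1)\le D+\frac{\delta_n}{2\lambda},\qquad q(\tfrac12)\ge2D-q(1)\ge D-\frac{\delta_n}{2\lambda}.
\]

Let $S=S_{1/2}$. Let $\eta_i$ be the law of $X_i$ given that one of the blocks $X_S,X_{S^c}$ which does not contain $X_i$. Then $\sum_i\E\delta(\eta_i)\le2\delta_n$. Apply Lemma \ref{one} to each $\eta_i$, with a measurable choice of $\mu_i=e^{f_i}\nu$. We obtain $\sum_i\E\bar\delta(\mu_i)\le C\delta_n$ and
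\[
\E\sum_if_i(X_i)=q(\tfrac12)-\sum_i\E D(\eta_i\|\mu_i)\ge D-C\delta_n .
\]
Now draw $X'_{S^c}$ from $\eta(\cdot|X_S)$ and, independently, $X'_S$ from $\eta(\cdot|X_{S^c})$. Put $\omega=(S,X')$, and compute the $\mu_i$ from $X'$ instead of $X$. Both $(X_S,X'_{S^c})$ and $(X'_S,X_{S^c})$ have law $\eta$, so the two expectations just estimated are unchanged. The chain rule and convexity give
\[
I(\omega;X)\le2\E_SI(X_S;X_{S^c})\le2(q(1)-D)\le\delta_n/\lambda .
\]
Finally, $\E D(\eta_\omega\|\Pi_\omega)=I(\omega;X)+D-\E F_\omega(X)$ and $\E D(\eta_\omega\|\Pi)=I(\omega;X)+D(\eta\|\Pi)$. Superadditivity of entropy over marginals, Pinsker's inequality and \eqref{ell} yield \eqref{dist}.
\end{proof}

\section{From Product Measures to Paraboloids}\label{s3}

In this section $\Pi\in\K^n$ is a sequence with $\bar\delta(\Pi)\le C$ and $\ell^2/n\to\vartheta$. Passing to a subsequence, we assume that the empirical distribution of the $\mu_i$ converges. Its limit $\p$ belongs to $\mathscr P_\alpha$. The measures $\varpi=\varpi_\Pi$ converge to $\varpi_\p$ with all moments, and the functionals $\z$ and $\w$ converge with them. The central limit theorem gives $(G_h)\to(\mathcal G_h)$, jointly with the $L^2(0,\infty)$-valued statistic $\mathbf G=(G_{h_t})_t$.

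Write $\langle h,k\rangle=\varpi(hk)$. Let $\mathscr D$ be the space of $C^1$ functions on $[3\lambda/4,\infty)$ with finite norm $|h|_{\mathscr D}=\sup(|h|+|h'|)/(1+z)^2$. From \eqref{ht},
\[
|h_t|_{\mathscr D}\le C(1+t)^{-2},\qquad\langle h_t,1\rangle=0 .
\]

A \emph{gauge} is a function $\Gamma=(1+\int K_j^2\d j)^{1/2}$, where $(K_j)$ is a family of fluctuations, indexed by a measure space, with $\int\|K_j\|_1^2\d j\le C$. Gauges are uniformly Lipschitz and have bounded mean. By the log-Sobolev inequality for $\Pi$,
\begin{equation}\label{tail}
\Pi(\Gamma>R)\le Ce^{-R^2/C}.
\end{equation}
Finitely many gauges are dominated by one, and we always take $\Gamma$ to dominate the fluctuations in use. We write $O^*$ for a function bounded by $Cn^{-1/2}\Gamma^C$.

By spectral calculus, every summand of $G_h$ is $O(n^{-1/2})$ in each $C^k$. Hence
\begin{equation}\label{calc}
L_\Pi G_h=-G_{zh},\qquad\nabla G_h\cdot\nabla G_k=\langle h,k\rangle+O^*,\qquad\|\nabla^2G_h\|_{\mathrm{op}}=O(n^{-1/2}).
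\end{equation}
The errors are controlled by the norms of $h$ and $k$, so these relations may be integrated over families such as $(h_t)$. Put
\[
\e=\nabla G_1=\nabla F/\ell,\qquad \hat F=F-Q/2,\qquad b=z-\bar z,\qquad \mathsf Q=\int_0^\infty h_t\otimes h_t\d t ,
\]
where $\mathsf Q$ acts on $L^2(\varpi)$. The definition of $\EL$ reads
\begin{equation}\label{grad}
|\nabla F|^2=-2\ell G_z+2\lambda F-nc-\EL[F].
\end{equation}
We differentiate this along $\e$, noting that $|\nabla\EL[F]|\le C$. Together with $\langle h_t,1\rangle=0$, this gives
\begin{equation}\label{hess}
\nabla^2F(\e,\e)=\lambda-\bar z+O^*,\qquad\e\cdot\nabla Q=O^*,\qquad\nabla^2Q(\e,\e)=O^* .
\end{equation}

The next identity is the reason for the choice of $Q$.

\begin{lem}[Riccati Identity]\label{ric}
$\EL[\hat F]=\EL[F]-2\tr\mathsf Q+G_b^2+2G_1G_{\mathsf Qb}+O^*$.
\end{lem}

\begin{proof}
Let $\mathsf K$ be multiplication by $z-\lambda/2$, a positive operator, and let $\mathsf P$ be the projection onto $1^\perp$. Suppose first that $\varpi$ has finite support. On $1^\perp$, the Schur complement formula gives
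\[
(\mathsf P\mathsf K^2\mathsf P+t^2)^{-1}=(\mathsf K^2+t^2)^{-1}-\phi_t\otimes\phi_t/\varpi(\phi_t).
\]
We insert this into $\sqrt{\mathsf X}=\frac2\pi\int_0^\infty(1-t^2(\mathsf X+t^2)^{-1})\d t$ and find
\[
\sqrt{\mathsf P\mathsf K^2\mathsf P}=\mathsf P\mathsf K\mathsf P+\mathsf Q .
\]
Squaring, and using $\mathsf P\mathsf K1=b$, we obtain
\[
\mathsf K\mathsf Q+\mathsf Q\mathsf K+\mathsf Q^2=b\otimes b+1\otimes\mathsf Qb+\mathsf Qb\otimes1 .
\]
This identity of kernels passes to general $\varpi$ by truncation. By \eqref{calc},
\[
\EL[\hat F]-\EL[F]=-L_\Pi Q-\lambda Q+\tfrac14|\nabla Q|^2
\]
equals $-2\tr\mathsf Q+O^*$ plus the quadratic statistic of $\mathsf K\mathsf Q+\mathsf Q\mathsf K+\mathsf Q^2$. Here the quadratic statistic of $h\otimes k$ is $G_hG_k$.
\end{proof}

\begin{lem}[Asymptotic Contraction]\label{contr}
Let $\bar Q=Q+G_b^2/\bar z$. There are diffeomorphisms $\Psi$ of $\M^n$ such that, uniformly on $\{\Gamma\le R\}$ for each fixed $R$,
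\[
\|\mathrm d\Psi\|_{\mathrm{op}}\le1+o(1),\qquad\frac{\mathrm d\Psi_\#\Pi}{\mathrm d\Pi}=(1+o(1))\frac{e^{-\bar Q/2}}{\z(\varpi)\sqrt{2\pi/\bar z}} .
\]
\end{lem}

\begin{proof}
Let $\bar{\mathsf Q}=\mathsf Q+b\otimes b/\bar z$ and $\mathsf A_s=z+s\bar{\mathsf Q}$ for $s\in[0,1]$. Define
\[
\mathsf Y_s=\int_0^\infty e^{-r\mathsf A_s}\bar{\mathsf Q}e^{-r\mathsf A_s}\d r,\qquad\text{so that}\quad\mathsf A_s\mathsf Y_s+\mathsf Y_s\mathsf A_s=\bar{\mathsf Q}.
\]
We have $\mathsf A_s\ge3\lambda/4$, and $\bar{\mathsf Q}$ is bounded from $L^2(\varpi)$ to $\mathscr D$. By Duhamel's formula, $e^{-r\mathsf A_s}$ has norm at most $Ce^{-\lambda r/2}$ on $\mathscr D$. So $\mathsf Y_s=\int k_j\otimes k_j\d j$ with $\int|k_j|_{\mathscr D}^2\d j\le C$. Put $Y_s=\frac12\int G_{k_j}^2\d j$, and let $\Psi$ be the time-one map of the vector field $-\nabla Y_s$.

Since $|\nabla Y_s|\le C\Gamma$, the gauge changes by a bounded factor along trajectories. By \eqref{calc}, $\nabla^2Y_s$ is nonnegative up to $O^*$, which proves the first claim. Let $\rho_s$ be the density of the transported measure with respect to $\Pi$. Along a trajectory,
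\[
\frac{\mathrm d}{\mathrm ds}\Big(\ln\rho_s+\frac s2\bar Q\Big)=L_\Pi Y_s-\frac s2\nabla\bar Q\cdot\nabla Y_s+\frac12\bar Q=\tr\mathsf Y_s+O^* .
\]
Thus $\rho_1$ is asymptotically a constant multiple of $e^{-\bar Q/2}$. Conservation of mass and \eqref{tail} identify the constant as $1/\E_\Pi e^{-\bar Q/2}$.

In the Gaussian limit, $\bar Q$ is invariant under the shifts $\mathcal G_h\mapsto\mathcal G_h+t\langle h,1\rangle$. On $\{\mathcal G_1=0\}$ their Cameron--Martin factor is $e^{-t\mathcal G_b-\bar zt^2/2}$. Integrating over $t$ gives $\E_\Pi e^{-\bar Q/2}=\z(\varpi)\sqrt{2\pi/\bar z}+o(1)$.
\end{proof}

Fix a smooth even cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $p_{\mathcal G}$ be the density of $\mathcal G_1$.

\begin{lem}[Local Limit Theorem]\label{llt}
Let $\Xi$ be a bounded $C^1$ function on $L^2(0,\infty)$ with bounded gradient, and let $F^\bullet$ be $F$ or $\hat F$. Under $\Xi(\mathbf G)\chi(\Gamma/(2\ln n))\,\Pi$, the function $F^\bullet$ has a density $p$, and uniformly in $y\in\mathbb R$,
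\[
\ell\,p(\E_\Pi F+y\ell)\to p_{\mathcal G}(y)\,\E\big[\Xi((\mathcal G_{h_t})_t)\mid\mathcal G_1=y\big].
\]
\end{lem}

\begin{proof}
The function $j=\e\cdot\nabla F^\bullet/\ell$ satisfies $j=1+O^*$ and $|\nabla j|=O^*$. Also $\e\cdot\nabla\mathbf G=o(1)$ on the support of the cutoff. The coarea formula and the divergence theorem give, uniformly in $t$,
\[
\ell\,p(t)=-\int_{F^\bullet>t}\dv_\Pi(\Xi\chi\e/j)\d\Pi=\int_{F^\bullet>t}\Xi\,G_z\d\Pi+o(1).
\]
Now apply the central limit theorem, and undo the integration by parts in the Gaussian limit.
\end{proof}

Since $\nu_n=e^{-\hat F}e^{-Q/2}\Pi$, Lemma \ref{llt} and \eqref{tail} imply
\begin{equation}\label{vol}
\nu_n(\hat F\ge t)=(1+o(1))\,\z(\varpi)e^{-t}/\ell\qquad\text{if }t=\E_\Pi F+o(\sqrt n).
\end{equation}

\section{From Log-Sobolev to Mean Curvature: Bounded Error}\label{s4}

\subsection{Preliminaries}

Let $\mathrm{Ric}+\nabla^2V\ge-\kappa$ with $\kappa\ge0$; the same bound holds on $\M^n$. We use the following standard results on closed weighted manifolds \cite{Ba,Mi1,Mo1,Mo2}.
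\begin{itemize}
\item Minimizers exist. The boundary of a minimizer $A$ consists of a smooth hypersurface $\Sigma$ and a closed set of codimension at least $8$ in $\M^n$. With respect to its outer normal $N$, $\Sigma$ has constant weighted mean curvature $H$. The first variation formula holds for all smooth vector fields.
\item Every point off $\partial A$ lies on a minimizing normal geodesic from $\Sigma$. The weighted Jacobian at signed distance $t$ along it is at most $e^{Ht+\kappa t^2/2}$.
\item $I_n$ is continuous, $I_n(0)=0$, and $I_n(a)=I_n(1-a)$. On $(0,1)$ we have $I_n''\le\kappa/I_n$ in the sense of distributions. The number $H$ lies between the two one-sided derivatives of $I_n$ at $\nu_n(A)$.
\end{itemize}

Let $A$ be a minimizer with perimeter $P$, and let $\sigma$ be the weighted surface measure on $\Sigma$ divided by $P$. A \emph{weight} $\theta$ is the square of a smooth function on $\M^n$, with $\int\theta\d\sigma=1$. Write $\E_\theta$ for expectation under $\sigma_\theta=\theta\sigma$, and put
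\[
D_\theta=\E_\theta\ln\theta,\qquad\W(\theta)=\W+\E_\theta|\nabla^\Sigma\ln\theta|^2-2\lambda D_\theta .
\]
For a smooth function $F$ let $u=F+\ln P$ and $Z=\nabla F+HN-\nabla^\Sigma\ln\theta$. The first variation along $\theta\xi$ reads
\begin{equation}\label{stein}
\E_\theta[\dv_{\nu_n}\xi+\nabla F\cdot\xi-\nabla_N\xi\cdot N]=\E_\theta[Z\cdot\xi].
\end{equation}
Taking $\xi=\nabla F$ and expanding $|Z|^2$, we obtain the basic identity
\begin{equation}\label{basic}
\W(\theta)=\E_\theta\big[|Z|^2+2\lambda(u-\ln\theta)-\EL[F]+2\nabla^2F(N,N)\big].
\end{equation}

Now let $F$ come from $\Pi\in\K^n$, so that $\|\nabla^2F\|_{\mathrm{op}}\le C$. For a fluctuation $G$, solve $-L_\Pi G'=G$ with $G'$ additive and $\|G'\|_2\le C\|G\|_1$. With $\xi=G\nabla G'$, \eqref{stein} becomes
\[
\E_\theta G^2=\E_\theta[\nabla^\Sigma G\cdot\nabla G'-G\,\nabla^2G'(N,N)-G\,Z\cdot\nabla G'].
\]
Therefore
\begin{equation}\label{mom}
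\E_\theta G^2\le C\|G\|_1^2\,(1+\E_\theta|Z|^2).
\end{equation}

For $0\le\gamma\le1/4$ define
\[
\Lambda_\Pi(\gamma)=\ln\int e^{\gamma u}\d\sigma,\qquad\theta_\gamma=e^{\gamma u-\Lambda_\Pi(\gamma)},\qquad x(\gamma)=\E_{\theta_\gamma}|\nabla F+HN|^2 .
\]
For this weight, $\E_\theta|Z|^2\le x(\gamma)$ and $\E_\theta(|Z|^2-|\nabla^\Sigma\ln\theta|^2)\ge x(\gamma)/2$. Also $\EL[F]\le\sum_ir_{\mu_i}$, and \eqref{mom} applies to this sum. With $w=1+\max(\W,0)$, \eqref{basic} gives
\begin{equation}\label{energy}
0\le x(\gamma)\le C(w+\bar\delta(\Pi))-8\lambda\Lambda_\Pi'(\gamma).
\end{equation}
Suppose that $w$, $\bar\delta(\Pi)$ and the negative part $\Lambda_\Pi(1/4)^-$ are all at most $\beta$. Then $\Lambda_\Pi'\le C\beta$ and $|\Lambda_\Pi|\le C\beta$ on $[0,1/4]$. By convexity $\Lambda_\Pi'(\gamma)\ge\Lambda_\Pi(\gamma)/\gamma$, so
\begin{equation}\label{tilt}
x(\gamma)+|\Lambda_\Pi'(\gamma)|\le C\beta/\gamma,\qquad\W(\theta_\gamma)\le\W+C\gamma\beta-2\lambda D_{\theta_\gamma}.
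\end{equation}

\subsection{Locating the Boundary}

\begin{prop}\label{rough}
There is $C=C(\M,\nu,\alpha)$ such that every minimizer, of any measure in $(0,1)$ and in any $\M^n$, satisfies $\W\ge-C$. Moreover, there is $\Pi\in\K^n$ with $\bar\delta(\Pi)+\Lambda_\Pi(1/4)^-\le Cw$.
\end{prop}

\begin{proof}
Let $\beta_0$ be the infimum of $\bar\delta(\Pi)+\Lambda_\Pi(1/4)^-$ over $\K^n$, and let $\beta=\beta_0+w$. Choose $\Pi$ within $1$ of the infimum. Let $\gamma$ be a small constant, on which the constants $C$ below do not depend. Put $\theta=\theta_\gamma$, $x=x(\gamma)$ and $\tau=\gamma^4$. Let $(X_s)$ be the diffusion with generator $L_\Pi$ and initial law $\sigma_\theta$. Denote its semigroup by $T_s$ and its law at time $s$ by $\eta_s$.

\emph{Step 1: Fisher information.} We claim that for $0<s\le1$,
\begin{equation}\label{bismut}
|\nabla T_s\varphi|^2\le(1+Cs)T_s|\nabla\varphi|^2,\qquad|\nabla^2T_s\varphi|^2\le\frac{1+Cs}{2s}T_s|\nabla\varphi|^2 ,
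\end{equation}
with Hilbert--Schmidt norms. Put $q_k(r)=T_r|\nabla^kT_{s-r}\varphi|^2$. The commutators of $L_\Pi$ with $\nabla$ and $\nabla^2$ involve the curvature tensor, the potential and their derivatives. These tensors are direct sums over the factors, so they act with norms bounded independently of $n$. Bochner's formula gives $q_1'\ge2q_2-Cq_1$ and $q_2'\ge-C(q_1+q_2)$. Hence $q_1(r)\le e^{Cs}q_1(s)$ and $q_2(r)\ge e^{-Cs}q_2(0)-Csq_1(s)$. Integrating the inequality for $q_1'$ proves \eqref{bismut}.

Take $\varphi=\ln(\mathrm d\eta_s/\mathrm d\Pi)$. By \eqref{stein},
\[
I(\eta_s\|\Pi)=-\E_\theta L_\Pi T_s\varphi=-\E_\theta[Z\cdot\nabla T_s\varphi+\nabla^2T_s\varphi(N,N)].
\]
So \eqref{bismut} yields
\begin{equation}\label{fish}
I(\eta_s\|\Pi)\le(1+Cs)\big((\E_\theta|Z|^2)^{1/2}+(2s)^{-1/2}\big)^2 .
\end{equation}

\emph{Step 2: Entropy.} Let $v=\ln\theta-u$ and $\varphi_s=v-\mathrm{dist}(\cdot,\partial A)^2/(4s)$. Keep $n$ fixed and let $s\downarrow0$. The Jacobian bound gives $\int e^{\varphi_s}\d\Pi\le(1+o(1))\sqrt{4\pi s}$. Dominated convergence over the starting point gives $\E\varphi_s(X_s)\to\E_\theta v-\frac12$. By the variational formula for entropy,
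\[
\liminf_{s\downarrow0}\big(D(\eta_s\|\Pi)+\tfrac12\ln(4\pi es)\big)\ge\E_\theta v .
\]
Entropy decreases at the rate \eqref{fish}, whose nonintegrable part is exactly $1/(2s)$. Hence
\begin{equation}\label{ent}
D(\eta_\tau\|\Pi)\ge\E_\theta v-C(1+\tau x).
\end{equation}
Since $|\nabla\EL[F]|\le C\sqrt\beta$, the mean of $\EL[F]$ changes on $[0,\tau]$ by at most $C\sqrt\beta\int_0^\tau I(\eta_s\|\Pi)^{1/2}\d s$. We now compare \eqref{change} with \eqref{basic}, using \eqref{tilt}, \eqref{fish} and \eqref{ent}. With $\delta_\tau=\delta_n(\eta_\tau)\ge0$, the result is
\begin{equation}\label{def}
\delta_\tau+2\lambda D_\theta\le\W+C\gamma\beta+C_\gamma .
\end{equation}

\emph{Step 3: Return to the boundary.} Apply Proposition \ref{decomp} to $X_\tau$, with $\omega$ conditionally independent of the path given $X_\tau$. Put $K_\omega=F_\omega-F$. The log-Sobolev inequality for $\Pi$ and \eqref{fish} give $D(\eta_s\|\Pi)\le C(x+1/s)$. By \eqref{dist},
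\[
\E\|K_\omega\|_2^2\le C(\delta_\tau+x+\beta+1/\tau).
\]
For a fixed additive $K$, the increment $K(X_\tau)-K(X_0)$ is the sum of a martingale and $\int_0^\tau L_\Pi K(X_s)\d s$. The martingale is sub-Gaussian with variance parameter $C\tau\|K\|_2^2$. Under $\Pi$, the function $L_\Pi K$ is centered and sub-Gaussian with parameter $C\|K\|_2^2$. We apply the variational formula for entropy to both terms, conditionally on $\omega$, and obtain
\begin{align*}
|\E[K_\omega(X_\tau)-K_\omega(X_0)]|&\le C(\E\|K_\omega\|_2^2)^{1/2}\Big(\sqrt{\tau\delta_\tau}+\int_0^\tau\sqrt{\delta_\tau+x+1/s}\d s\Big)\\
&\le C(\delta_\tau+\gamma\beta)+C_\gamma .
\end{align*}
Also $\E K_\omega(X_\tau)\ge D(\eta_\tau\|\Pi)-C\delta_\tau$. Together with \eqref{ent} and \eqref{def}, this shows that $u_\omega=u+K_\omega$ satisfies
\[
\E u_\omega(X_0)\ge-C(w+\gamma\beta)-C_\gamma .
\]
The variational formula also gives
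\[
\tfrac14\E u_\omega(X_0)\le\E\Lambda_{\Pi_\omega}(1/4)+I(\omega;X_0)+D_\theta ,
\]
and \eqref{energy} gives $\Lambda_{\Pi_\omega}(1/4)\le C(w+\bar\delta(\Pi_\omega))$. Therefore
\[
\beta_0\le\E\big[\bar\delta(\Pi_\omega)+\Lambda_{\Pi_\omega}(1/4)^-\big]\le C(w+\gamma\beta)+C_\gamma .
\]
Choosing $C\gamma\le1/2$ proves $\beta_0\le Cw$. If $\W\le0$, then $w=1$, and \eqref{def} gives $\W\ge-C$.
\end{proof}

\section{From Log-Sobolev to Mean Curvature: The Sharp Constant}\label{s5}

In this section $A=A_n$ is a sequence of minimizers with
\begin{equation}\label{hyp}
H>0,\qquad n^{-1}\ln P\to-\alpha,\qquad\W\le C .
\end{equation}
Then $H^2\sim n\vartheta$. We call a sequence $\Pi\in\K^n$ \emph{adapted} if $\bar\delta(\Pi)+\Lambda_\Pi(1/4)^-$ is bounded. Adapted sequences exist by Proposition \ref{rough}. Put
\[
U=\hat F+\ln P-\ln\z(\varpi).
\]

\begin{prop}[Thickening the Boundary]\label{thick}
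Let $\Pi$ be adapted. Let $\theta=\theta_{\gamma_n}$, where $0<\gamma_n\le1/8$ and $\Lambda_\Pi'(\gamma_n)$ is bounded below. Then $\ell^2\sim n\vartheta$. Along a subsequence, there are probability measures $\eta$ on $\M^n$ with smooth positive densities and the following properties.
\begin{enumerate}
\item[(i)] $\delta_n(\eta)\le\W(\theta)-\w(\varpi)+o(1)$ and $D(\eta\|\Pi)\le C$.
\item[(ii)] $\int K\d\eta-\E_\theta K\to0$, uniformly over additive $K$ with $\|K\|_2\le1$.
\item[(iii)] If $\E_\theta G_h\to0$ for all $h\in\mathscr D$ and $\|\eta-\Pi\|_\TV\to0$, then $(\ln\theta-U)^+\to0$ in $\sigma_\theta$-probability.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{energy} and \eqref{mom}, the field $Z_0=\nabla F+HN$ and all gauges are bounded in $L^2(\sigma_\theta)$. Also $\E_\theta e^{u/8}\le C$ and $\E_\theta u=\Lambda_\Pi'(\gamma_n)\ge-C$, so $\E_\theta|u|\le C$. The function $|\nabla F|^2-\ell^2$ is a fluctuation of norm $O(\sqrt n)$. It follows that $\ell\sim H$ and that $N+\e\to0$ in $\sigma_\theta$-probability. We pass to a subsequence as in Section \ref{s3}. By \eqref{grad},
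\[
|Z_0|^2-2H\,Z_0\cdot N=|\nabla F|^2-H^2=-2\ell G_z+2\lambda u-\W-\EL[F].
\]
Hence
\begin{equation}\label{normal}
Z_0\cdot N-G_z\to0\quad\text{in $\sigma_\theta$-probability}.
\end{equation}

\emph{Step 1: Centering and truncation.} Formula \eqref{stein} with $\xi=\nabla G_{h/z}$ gives $\limsup|\E_\theta G_h|\le C\|h/z\|_{L^2(\varpi_\p)}$. The functionals $h\mapsto\E_\theta G_h$ are uniformly bounded in the norm $\sup|h|/(1+z)^3$, for which the unit ball of $\mathscr D$ is precompact. Along a subsequence they converge uniformly on this ball to $\varpi_\p(h\bar m)$, where $\|z\bar m\|_{L^2(\varpi_\p)}\le C$.

Fix $\epsilon\in(0,1)$. Choose $m\in C_c^1+\mathbb R$ with $\|z(m-\bar m)\|_{L^2(\varpi_\p)}\le\epsilon$ and $\varpi_\p(m-\bar m)=0$. If $\bar m=0$, take $m=0$. Define
\[
\tilde\Pi=e^{\tilde F}\nu_n\propto e^{G_{zm}}\Pi,\qquad\tilde G_h=G_h-\langle h,m\rangle .
\]
Define $\tilde Q$ and $\tilde U$ from $\tilde F$ and $\tilde G_h$, keeping $\varpi$ and $\e$ unchanged. We have $L_{\tilde\Pi}\tilde G_h=-\tilde G_{zh}+O^*$, and $(\tilde G_h)\to(\mathcal G_h)$ under $\tilde\Pi$. So \eqref{hess} and Lemmas \ref{ric} and \ref{contr} hold for these objects, with the same proofs.

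For large $R$, let $\theta_R$ be the weight proportional to $\theta\chi(u/R)^2\chi(\Gamma/R)^2$. We write $o_R$ for a quantity that tends to zero as $n\to\infty$ and then $R\to\infty$, with $\epsilon$ fixed. The bounds at the start of the proof give $\W(\theta_R)\le\W(\theta)+o_R$. On the support of $\theta_R$ the function $G_1$ has oscillation $o(1)$. So $\tilde G_1=o(1)$ uniformly there, by the choice of $m$. Moreover
\begin{equation}\label{mean}
|\E_{\theta_R}\tilde G_h|\le(C\epsilon+o_R)|h|_{\mathscr D}.
\end{equation}

Apply \eqref{basic} to the weight $\theta_R$ and the function $\tilde F-\tilde Q/2$. Put $v=\ln\theta_R-\tilde U$. The tangential part of $Z$ is $-\nabla^\Sigma v$. By \eqref{normal} and \eqref{hess}, its normal part is $\tilde G_b+o(1)$ in probability. By Fatou's lemma, the square of the normal part absorbs the term $\tilde G_b^2$ of Lemma \ref{ric}. Recalling \eqref{wdef}, we get
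\begin{equation}\label{surface}
\E_{\theta_R}\big[|\nabla^\Sigma v|^2-2\lambda v-\EL[\tilde F]\big]\le\W(\theta)-\w(\varpi)+o_R .
\end{equation}
We also have $\E_{\theta_R}|\nabla^\Sigma v|^2\le C+o_R$ with $C$ independent of $\epsilon$ and $R$, because $|\nabla\tilde Q|^2\le C\tilde Q$ and $\|zm\|_{L^2(\varpi_\p)}\le C$.

\emph{Step 2: A random point near the boundary.} Let $\Phi_t$ be the flow of $\e$, let $\Psi$ be the map of Lemma \ref{contr} for $\tilde\Pi$, and put $\Upsilon_t=\Psi^{-1}\circ\Phi_t$. Let $\varphi$ be the density of $\mathcal N(0,1/\bar z)$, and let $\chi_R$ be the multiple of $\chi(\cdot/R)^2$ with $\int\chi_R\varphi=1$. Set
\[
\psi=e^{v}\chi_R(t+\tilde G_b/\bar z),\qquad J=\z(\varpi)^{-1}e^{-\tilde Q/2}\varphi(t+\tilde G_b/\bar z),
\]
viewed as functions of $(\mathbf x,t)$. Let $\tilde\sigma=Pe^{\tilde F}\sigma$ be the surface measure for $\tilde\Pi$. Let $(X,T)$ have law $\psi J\d\tilde\sigma\d t$, and put $X'=\Upsilon_T(X)$. Then $X\sim\sigma_{\theta_R}$ and $\E[T|X]=-\tilde G_b(X)/\bar z$.

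On the support of $\psi$, the $\tilde\Pi$-Jacobian of $\Phi_t$ is $(1+o(1))\exp(-t\tilde G_b-\bar zt^2/2)$. This flow changes $\tilde Q$ and $\tilde G_b$ by $o(1)$. By Lemma \ref{contr}, the $\tilde\Pi$-Jacobian of $\Upsilon_t$ is therefore $(1+o(1))J$ there.

Let $K$ be additive with $\|K\|_2$ bounded, and put $[K]=\sup_{|h|_{\mathscr D}\le1}|\E_\Pi\nabla K\cdot\nabla G_h|$. The trajectories involved have bounded length. By \eqref{mom}, we may replace $\nabla K\cdot\nabla G_h$ along them by its $\Pi$-mean, with an error $o(1)$ in $L^1$. So the flow $\Phi$ changes the mean of $K$ by $\E T\cdot\E_\Pi[\nabla K\cdot\e]+o(1)$. The flow defining $\Psi^{-1}$ changes it at the rate
\[
\int\E_\Pi[\nabla K\cdot\nabla G_{k_j}]\;\E\tilde G_{k_j}\d j+o(1),
\]
where $\tilde G_{k_j}$ is evaluated at the current point. Taking $K=\tilde G_h$ and using Gronwall's lemma, we see that \eqref{mean} persists along both flows, with a larger $C$. Consequently
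\begin{equation}\label{move}
|\E K(X')-\E K(X)|\le(C\epsilon+o_R)[K]+o(1).
\end{equation}
This applies to $\EL[\tilde F]=\EL[F]-2G_{z(z-\lambda)m}+|\nabla G_{zm}|^2+\mathrm{const}$. For this function $\limsup[K]$ is bounded independently of $\epsilon$, since $\varpi_\p$ has all moments.

\emph{Step 3: A density of bounded variation.} Define
\[
\rho(\mathbf y)=\int\mathbf 1_A(\Upsilon_t^{-1}\mathbf y)\,\frac{\mathrm d}{\mathrm dt}\big[\psi(\Upsilon_t^{-1}\mathbf y,t)\big]\d t .
\]
The function $\psi$ is a compactly supported smooth function of $u$ times a uniformly bounded Lipschitz function. Since $u$ is monotone along the flow $\Phi$, we have $|\rho|\le C_{\epsilon,R}$.

For almost every $\mathbf y$, integration by parts shows that $\rho(\mathbf y)$ is the sum of $\operatorname{sign}(-\e\cdot N)\psi$ over the preimages of $\mathbf y$ in $\Sigma\times\mathbb R$. By the area formula, $\rho\tilde\Pi$ is the image of $(1+o(1))(-\e\cdot N)\psi J\d\tilde\sigma\d t$. Since $N+\e\to0$ in probability, the negative terms of the sum have $L^1(\tilde\Pi)$ norm $o(1)$. Hence
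\begin{equation}\label{tv}
\|\rho^+\tilde\Pi-\mathrm{law}(X')\|_\TV\to0,\qquad(\psi(X,T)-\rho(X'))^+\to0\text{ in probability}.
\end{equation}

In the language of currents, $\rho$ is the density of the push-forward of $\partial A\times\mathbb R$ with multiplicity $\psi$. This product has no boundary, so the derivative of $\rho$ is the push-forward of $\mathrm d\psi$. Explicitly, let $\xi$ be a smooth vector field and $\xi'$ its pull-back by $\Upsilon_t$. Then
\[
-\int\rho\dv_{\tilde\Pi}\xi\d\tilde\Pi=\int\mathrm d\psi\big((\xi'\cdot N)\e-(\e\cdot N)\xi',\,-\xi'\cdot N\big)\,(1+o(1))J\d\tilde\sigma\d t .
\]
The argument of $\mathrm d\psi$ is tangent to $\Sigma\times\mathbb R$ and has length at most $(1+C|N+\e|)|\xi'|$. By Lemma \ref{contr} and \eqref{calc}, $|\xi'|\le(1+o(1))|\xi|$. Let $|D\rho|$ be the variation measure of $\rho$, weighted by $\tilde\Pi$. For bounded continuous $\beta\ge0$, the Cauchy--Schwarz inequality gives
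\begin{equation}\label{bv}
\int\beta\d|D\rho|\le\big(\E\beta(X')^2\big)^{1/2}\big(\E_{\theta_R}|\nabla^\Sigma v|^2+o_R\big)^{1/2}+o(1)\|\beta\|_\infty .
\end{equation}

\emph{Step 4: Regularization.} Let $T_s$ be the heat semigroup of $\tilde\Pi$, and put $\rho_s=T_s\rho^++s$. The curvature of $\tilde\Pi$ is bounded below uniformly. So for $s\le1$ we have \cite{BGL}
\[
|\nabla T_sg|\le e^{Cs}T_s|\nabla g|,\quad\|\nabla T_sg\|_\infty\le\frac{C}{\sqrt s}\|g\|_\infty,\quad\|T_sg-g\|_{L^1}\le C\sqrt s\,|Dg|(\M^n).
\]
For fixed $s$, the function $\beta=|\nabla\ln\rho_s|$ is uniformly bounded. We have
\[
\int\beta^2\rho_s\d\tilde\Pi\le e^{Cs}\int T_s\beta\d|D\rho|,\qquad\E(T_s\beta)(X')^2\le\int\beta^2\rho_s\d\tilde\Pi+o(1),
\]
the second inequality by \eqref{tv} and Jensen's inequality. Let $s=s_n\to0$ slowly, and let $\eta$ be the normalization of $\rho_s\tilde\Pi$. By \eqref{bv},
\[
I(\eta\|\tilde\Pi)\le\E_{\theta_R}|\nabla^\Sigma v|^2+o_R .
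\]
Since $\|\rho_s-\rho^+\|_{L^1}\to0$, both parts of \eqref{tv} hold for the density of $\eta$. That density is bounded, so
\[
D(\eta\|\tilde\Pi)\ge\E\ln\psi(X,T)-o(1)\ge\E_{\theta_R}v-o_R .
\]
Fluctuations have bounded second moments under both $\eta$ and the law of $X'$. Thus \eqref{move} holds with $\int K\d\eta$ in place of $\E K(X')$. Now \eqref{change} and \eqref{surface} give
\[
\delta_n(\eta)\le\W(\theta)-\w(\varpi)+C\epsilon+o_R .
\]
Also $I(\eta\|\Pi)\le2I(\eta\|\tilde\Pi)+2\varpi(z^2m^2)+o(1)\le C+o_R$, which bounds $D(\eta\|\Pi)$.

A diagonal choice of $\epsilon\to0$ and $R\to\infty$ proves (i) and (ii). Under the assumptions of (iii) we have $m=0$, and $\mathrm d\eta/\mathrm d\Pi\to1$ in $\eta$-probability. The second part of \eqref{tv} then gives (iii).
\end{proof}

\begin{cor}\label{sharp}
If minimizers satisfy $H>0$ and $n^{-1}\ln P\to-\alpha$, then $\liminf\W\ge\w_*$.
\end{cor}

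\begin{proof}
We may assume \eqref{hyp} and that $\W$ converges. For fixed $\gamma$, Proposition \ref{thick}(i) and \eqref{tilt} give $0\le\lim\W+C\gamma-\w_*$. Let $\gamma\downarrow0$.
\end{proof}

\section{The Other Direction: The Perimeter of a Paraboloid}\label{s6}

\begin{prop}\label{upper}
$(I_n(a_n)/a_n)^2\le n\vartheta-\lambda\ln(n\vartheta)+2\lambda+\w_*+o(1)$.
\end{prop}

\begin{proof}
Let $\p$ attain $\w_*$. Choose $\mu_i\in\Ex$ whose empirical distribution tends to $\p$ and for which $\E_\Pi F=n\alpha+O(1)$. For instance, sample one from each of the $n$ quantile blocks of $\p$, ordered by entropy. Then $\EL[F]=0$ and $\ell^2=n\vartheta+O(1)$.

By the coarea formula and \eqref{tail}, $\Gamma$ has a regular value $R\in[\ln n,2\ln n]$ whose level set has $\Pi$-area $o(n^{-2})$. Let $B=\{\hat F>t,\ \Gamma<R\}$, with $t$ chosen so that $\nu_n(B)=a_n$. By \eqref{vol},
\[
t=n\alpha-\tfrac12\ln(n\vartheta)+\ln\z(\varpi)+o(1).
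\]
The part of $\partial B$ in $\{\Gamma=R\}$ has $\nu_n$-area $o(a_n/n)$, since $F\ge t$ there. By Lemma \ref{llt}, under $\nu_n(\cdot|B)$ the variable $\hat F-t$ converges to a standard exponential variable, with all moments.

On $\{\Gamma\le R\}$ put $\zeta=(2\lambda\hat F-nc)^{1/2}$. From \eqref{grad} and \eqref{hess}, $|\nabla\hat F|-\zeta=-G_z+O^*$. Let $\hat N=-\nabla\hat F/|\nabla\hat F|$. Then
\[
\dv_{\nu_n}\hat N=\zeta+\frac{(|\nabla\hat F|-\zeta)^2-\EL[\hat F]+2\nabla^2\hat F(\hat N,\hat N)}{2|\nabla\hat F|}.
\]
By Lemma \ref{ric} and \eqref{hess}, the numerator equals
\[
2\tr\mathsf Q+2(\lambda-\bar z)+O(\Gamma|G_1|)+O^* .
\]
On $B$ we have $|G_1|\le Cn^{-1/2}(\hat F-t+\ln^2n)$, so both errors have mean $o(1)$. The divergence theorem gives
\[
\big(I_n(a_n)/a_n\big)^2\le2\lambda(t+1)-nc+2\tr\mathsf Q+2(\lambda-\bar z)+o(1).
\]
Substituting the value of $t$ proves the claim.
\end{proof}

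\section{Putting Everything Together}\label{s7}

\subsection{Proof of Theorem \ref{profile}}

Let $P_n=I_n(a_n)$ and $b_n=-2\lambda\ln P_n-nc$. Proposition \ref{upper} gives $b_n\ge n\vartheta-O(\ln n)$. By Proposition \ref{rough}, for large $n$ we have $|I_n'|\ge1$ almost everywhere on $\{I_n<2P_n\}$. The derivative of a semiconcave function has no upward jumps. So if $I_n'$ were negative at some $a<1/2$ in this set, $I_n$ would decrease strictly on $[a,1]$, contrary to its symmetry. Hence $I_n$ is increasing on $[0,a_n]$, and both of its one-sided derivatives at $a_n$ are positive.

For $s>0$, let $H_n(s)$ and $\W_n(s)$ be the values of $H$ and $\W$ for a minimizer of measure less than $a_n$ and perimeter $P_ne^{-s}$. Changing variables gives
\begin{equation}\label{ode}
\frac{a_n}{P_n}=\int_0^\infty\frac{e^{-s}}{H_n(s)}\d s,\qquad H_n(s)^2=b_n+2\lambda s+\W_n(s).
\end{equation}
Since $\W_n\ge-C$, we get $(P_n/a_n)^2\ge b_n-C$. Together with Proposition \ref{upper}, this gives $(P_n/a_n)^2\sim n\vartheta$. Hence $b_n=n\vartheta-\lambda\ln(n\vartheta)+o(1)$, and $(P_n/a_n)^2-b_n$ is bounded.

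The functions $2b_n^{3/2}(b_n^{-1/2}-H_n(s)^{-1})$ are uniformly bounded below. By Corollary \ref{sharp}, their lower limit is at least $2\lambda s+\w_*$. Fatou's lemma in \eqref{ode} yields
\begin{equation}\label{fatou}
\liminf\big((P_n/a_n)^2-b_n\big)\ge2\lambda+\int_0^\infty e^{-s}\liminf\W_n(s)\d s\ge2\lambda+\w_* .
\end{equation}
This matches Proposition \ref{upper}. \qed

\subsection{Proof of Theorem \ref{shape}}

Let $A_n$ be minimizers of measure $a_n$. From $I_n''\le\kappa/I_n$ we get $H^2\le H_n(s)^2+2\kappa s$, and so $\W\le\W_n(s)+2(\lambda+\kappa)s$. If $\W$ stayed above $\w_*+\epsilon$ along a subsequence, the last inequality in \eqref{fatou} would be strict along it. This would contradict Proposition \ref{upper}. Therefore
\[
\W\to\w_* .
\]

It suffices to find the required products in $\K^n$ (or in $\Ex^n$) along a subsequence of every subsequence. Indeed, for each $n$ we may then choose a product that nearly minimizes the sum of the three normalized errors in the theorem.

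\emph{Step 1: Removing the tilt.} Let $\Pi$ be adapted. Proposition \ref{thick}(i) gives $\W(\theta_\gamma)\ge\w_*-o(1)$, uniformly for $\gamma$ in compact subsets of $(0,1/8]$. Hence there are $\gamma_n\to0$ such that
\[
2\lambda D_{\theta_\gamma}\le\gamma^2(x(\gamma)+1)\qquad\text{for }\gamma_n\le\gamma\le1/8 .
\]
We now use Herbst's argument. With $k(\gamma)=\Lambda_\Pi(\gamma)/\gamma$, we have $D_{\theta_\gamma}=\gamma^2k'$ and $\Lambda_\Pi'\ge k$. So \eqref{energy} gives $k'\le C-4k$ on this interval. As $k(1/8)\ge-C$, it follows that $\Lambda_\Pi'(\gamma_n)\ge k(\gamma_n)\ge-C$.

For $\theta=\theta_{\gamma_n}$ we conclude that $x(\gamma_n)\le C$, $D_\theta\to0$ and $\W(\theta)\to\w_*$. Proposition \ref{thick} then provides $\eta$ with $\delta_n(\eta)\to0$. By Proposition \ref{decomp}, Markov's inequality and Pinsker's inequality, some value of $\omega$ gives a product $\Pi'\in\K^n$ with
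\begin{equation}\label{new}
\bar\delta(\Pi')\to0,\qquad\|\eta-\Pi'\|_\TV\to0,\qquad\|F'-F\|_2\le C .
\end{equation}
The function $u+F'-F$ is tight under $\sigma_\theta$, and hence under $\sigma$. So $\Pi'$ is adapted.

\emph{Step 2: Centered products.} Call an adapted sequence $\Pi$ \emph{centered} if $\bar\delta(\Pi)\to0$ and there are probability measures $\sigma'$ with $\|\sigma'-\sigma\|_\TV\to0$ such that, uniformly over fluctuations $K$ of $\Pi$,
\[
\int K^2\d\sigma'\le C\|K\|_2^2,\qquad\int K\d\sigma'=o(\|K\|_2).
\]
The last property then holds for any other $\sigma'$ with the first two. By \eqref{new} and Proposition \ref{thick}(ii), the sequence $\Pi'$ is centered, with $\sigma'=\sigma_\theta$.

Any two centered sequences $\Pi,\Pi'$ satisfy
\begin{equation}\label{uniq}
\|F-F'\|_2\to0 .
\end{equation}
Indeed, for $K=F'-F$ the definition gives $\E_{\Pi'}K-\E_\Pi K=o(\|K\|_2)$. The left side equals $D(\Pi'\|\Pi)+D(\Pi\|\Pi')$, which is at least $\|K\|_2^2/C-o(1)$ by \eqref{ell}. Conversely, a sequence with $\bar\delta\to0$ at $\|\cdot\|_2$-distance $o(1)$ from a centered one is centered.

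\emph{Step 3: A centered product gives the shape.} Let $\Pi$ be centered, and apply Step 1 to it. Then $\E_\theta G_h\to0$ for all $h\in\mathscr D$. By \eqref{new} and \eqref{uniq}, $\|\eta-\Pi\|_\TV\to0$. Proposition \ref{thick}(iii) and $D_\theta\to0$ show that
\[
U^-\to0\quad\text{in $\sigma$-probability}.
\]
Since $u$ is tight and $\E_\theta G_1\to0$, we also have $\E_\Pi F=-\ln P+o(\sqrt n)=n\alpha+o(\sqrt n)$.

Let $j(s)=\min(1,e^s)$, so that $j-j'=\mathbf 1_{[0,\infty)}$ almost everywhere. On $\{\Gamma\le2R\}$, both $-\dv_{\nu_n}\e$ and $\e\cdot\nabla U$ equal $\ell+O_R(1)$. The divergence theorem on $A_n$, applied to $\chi(\Gamma/R)j(U)\e$, gives
\[
P\int\chi(\Gamma/R)j(U)(-\e\cdot N)\d\sigma\le\ell\,\nu_n(A_n\cap\{U\ge0\})+O_R(a_n).
\]
The integral on the left is $1-o_R$, and $P\sim\ell a_n$ by Theorem \ref{profile}. Thus $\nu_n(A_n\cap\{U\ge0\})\ge(1-o(1))a_n$. On the other hand, \eqref{vol} gives $\nu_n(U\ge0)\sim P/\ell\sim a_n$. Finally, the thresholds defining $\{U\ge0\}$ and $B(\Pi)$ differ by $o(1)$. By \eqref{vol} again, $\nu_n(A_n\triangle B(\Pi))=o(a_n)$.

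\emph{Step 4: Nondegenerate extremizers.} Suppose that all extremizers are nondegenerate. For $e^f\nu\in\K$, let $e^{f_*}\nu\in\Ex$ minimize $\|f-f_*\|_{L^2(\nu)}$. We claim that $\|f-f_*\|_{C^2}^2\le C\bar\delta(e^f\nu)$. Otherwise there is a sequence with $\bar\delta=o(\|f-f_*\|_{C^2}^2)$, so that $f-f_*\to0$. By elliptic estimates, a subsequence of $(f-f_*)/\|f-f_*\|_{C^2}$ converges to a nonzero solution $g$ of $-L_\mu g=\lambda g$, for some $\mu=e^{f_\infty}\nu\in\Ex$. By the choice of $f_*$, $g$ is orthogonal in $L^2(\nu)$ to $Xf_\infty$ for every Killing field $X$ preserving $\nu$. This contradicts nondegeneracy.

So a centered sequence can be replaced by a centered sequence in $\Ex^n$, to which Step 3 applies. \qed

\section*{Appendix A: Proof of Theorem \ref{nohalf}}

Suppose the theorem fails. Along a subsequence we then have a centered sequence $\Pi$ and coordinate half-spaces $\mathcal H$ with $\nu_n(B(\Pi)\triangle\mathcal H)=o(a_n)$. Let $t$ be the threshold of $B(\Pi)$, and put $E=\hat F-t$.

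The measure $\varpi_\p$ is not a point mass. If it were, some nonconstant extremizer $e^f\nu$ would have $L_\mu f$ affine in $f$. By $\EL[f]=0$, the function $|\nabla f|^2$ would then be affine in $f$. As it vanishes at both the maximum and the minimum of $f$, it would vanish identically. Since each $\phi_t$ is injective on $[3\lambda/4,\infty)$, it follows that $(\mathcal G_{h_t})_t$ has nonzero covariance conditionally on $\mathcal G_1$.

Split the indices into two halves whose empirical distributions both tend to $\p$. Write $\mathbf x=(x,y)$, $F=F_1(x)+F_2(y)$ and $\mathbf G=\mathbf G_1(x)+\mathbf G_2(y)$. Let $(x,y)$ and $(x',y')$ be independent with law $\Pi$. Then
\begin{multline*}
E(x,y)+E(x',y')-E(x,y')-E(x',y)\\
=\langle\mathbf G_1(x)-\mathbf G_1(x'),\,\mathbf G_2(y')-\mathbf G_2(y)\rangle_{L^2(0,\infty)} .
\end{multline*}
The proof of Lemma \ref{llt} applies to each pair $(F_k,\mathbf G_k)$. Choose $\mathbf g\ne0$ in the support of the limiting law of $\mathbf G_k$ given $\mathcal G_1=0$, and let $\epsilon=|\mathbf g|^2/4$.

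Consider the event $\mathcal V$ defined by the following conditions.
\begin{itemize}
\item $\mathbf G_1(x)$ and $\mathbf G_2(y')$ lie in a small ball about $\mathbf g$.
\item $\mathbf G_1(x')$ and $\mathbf G_2(y)$ lie in a small ball about $0$.
\item $E(x,y)$, $E(x',y')$ and $-E(x,y')$ lie in $(0,\epsilon)$.
\end{itemize}
If the balls are small enough, then $E(x',y)<0$ on $\mathcal V$. Moreover, given the first two conditions, the third holds whenever three linearly independent combinations of $F_1(x),F_1(x'),F_2(y),F_2(y')$ lie in fixed intervals of length $\epsilon/2$. The remaining direction is free over a range of order $\sqrt n$. Since $t=\E_\Pi F+o(\sqrt n)$, Lemma \ref{llt} gives $\mathbb P(\mathcal V)\ge n^{-3/2}/C$.

A coordinate half-space containing $(x,y)$ and $(x',y')$ must contain $(x,y')$ or $(x',y)$. So on $\mathcal V$, one of the four points lies in
\[
\mathcal B=(B(\Pi)\triangle\mathcal H)\cap\{F\le t+C\}.
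\]
Each of the four points has law $\Pi$. Given any one of them, $\mathcal V$ confines the values of $F_1$ and $F_2$ on the other two halves to bounded intervals. By Lemma \ref{llt}, this has probability at most $C/n$. Therefore $\Pi(\mathcal B)\ge n^{-1/2}/C$. It follows that $\nu_n(\mathcal B)\ge e^{-t-C}\Pi(\mathcal B)\ge a_n/C$, a contradiction. \qed

\section*{Appendix B: Proof of Corollary \ref{cube}}

The equation $2f''+f'^2+2\lambda f=c$ has the first integral $e^f(f'^2+2\lambda f-2\lambda-c)$. Up to translation, its nonconstant periodic solutions form one family, parametrized by $p=f(0)=\max f\in(c/2\lambda,\,c/2\lambda+1)$. Let $T(p)$ be the half period, and put $\mathsf Jg=g''+f'g'+\lambda g$. Both $f'$ and $g=\partial_pf$ lie in the kernel of $\mathsf J$.

We claim that $g'(T)\neq0$. Suppose that $g'(T)=0$. By Sturm's separation theorem, $g$ has exactly one zero in $(0,T)$. Since $(e^fg')'=-\lambda e^fg$ and $g'(0)=0$, the function $g$ is strictly monotone there. We have
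\[
\mathsf J1=\lambda,\qquad2\mathsf Jf=c+f'^2,\qquad\mathsf J(f'^2)=2f''^2-\lambda f'^2 ,
\]
and $1,f,f'^2$ satisfy Neumann conditions. So $g$ is orthogonal to $1$, $f'^2$ and $f''^2$ in $L^2([0,T],e^f)$. But
\[
(f''^2+\lambda f'^2)'=-2f'f''^2,
\]
so $f''^2+\lambda f'^2$ is monotone and nonconstant on $[0,T]$. Its covariance with $g$ cannot vanish. This proves the claim. Differentiating $f'(T(p))=0$ now gives $T'(p)\ne0$, so $T$ is injective.

Since $\alpha>0$, there is a nonconstant extremizer $\mu=e^f\nu$. The number $\lambda$ is the first positive eigenvalue of $-L_\mu$, with eigenfunction $f'$. So $f'$ has exactly two zeros, and $T=\pi$. Hence $f$ is unique up to translation, and it is nondegenerate by the claim.

To exclude $\nu\in\Ex$, note that $\mathsf Jf'=0$ gives $\int f''^2e^f=\lambda\int f'^2e^f$. Wirtinger's inequality for $(e^{f/2})'$ gives
\[
\int f'^2e^f\le\int(f''+\tfrac12f'^2)^2e^f=\int(f''^2-\tfrac1{12}f'^4)e^f .
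\]
Thus $\lambda$ exceeds the spectral gap $1$ of $\nu$, and $\nu\notin\Ex$. Statement (1) follows from Theorem \ref{shape}.

The even extension of a minimizer in $[0,\pi]^n$ is a minimizer in $\M^n$ \cite[Remark 2.4]{Mi2}. For such minimizers, Section \ref{s7} gives a centered sequence with factors $e^{f(\cdot-p_i)}\nu$, along subsequences. Its reflection under $\mathbf x\mapsto-\mathbf x$ is also centered. By \eqref{uniq}, $\sum_i\mathrm{dist}(p_i,\pi\mathbb Z)^2\to0$. We may therefore replace each $p_i$ by $0$ or $\pi$, and the sequence remains centered. Step 3 of the proof of Theorem \ref{shape} now gives statement (2). \qed

\begin{thebibliography}{99}
\bibitem{Au} T. Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika}, 56:459--499, 2020.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
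\bibitem{Ba} V. Bayle. \emph{Propri\'et\'es de concavit\'e du profil isop\'erim\'etrique et applications}. PhD thesis, Universit\'e Joseph Fourier, 2003.
\bibitem{Br} S. Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. \emph{Comm. Pure Appl. Math.}, 75:449--454, 2022.
\bibitem{Ca} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.
\bibitem{Ec} K. Ecker. Logarithmic Sobolev inequalities on submanifolds of Euclidean space. \emph{J. Reine Angew. Math.}, 522:105--118, 2000.
\bibitem{ELS} R. Eldan, J. Lehec, and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:2253--2269, 2020.
\bibitem{Gl} F. Glaudo. On the isoperimetric profile of the hypercube. arXiv:2305.20051.
\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354:827--862, 2012.
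\bibitem{LNSS} M. Lewin, P. T. Nam, S. Serfaty, and J. P. Solovej. Bogoliubov spectrum of interacting Bose gases. \emph{Comm. Pure Appl. Math.}, 68:413--471, 2015.
\bibitem{Mi1} E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math. J.}, 154:207--239, 2010.
\bibitem{Mi2} E. Milman. Isoperimetric inequalities on slabs with applications to cubes and Gaussian slabs. arXiv:2403.06602.
\bibitem{Mo1} F. Morgan. Regularity of isoperimetric hypersurfaces in Riemannian manifolds. \emph{Trans. Amer. Math. Soc.}, 355:5041--5052, 2003.
\bibitem{Mo2} F. Morgan. Manifolds with density. \emph{Notices Amer. Math. Soc.}, 52:853--858, 2005.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, pages 373--387, 2012.
\bibitem{RV} M. Ritor\'e and E. Vernadakis. Isoperimetric inequalities in Euclidean convex bodies. \emph{Trans. Amer. Math. Soc.}, 367:4983--5014, 2015.
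\bibitem{Ro} O. S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Schr\"odinger operators. \emph{J. Funct. Anal.}, 42:110--120, 1981.
\bibitem{Y1} L. Yu. Large deviations principle for isoperimetry and its equivalence to nonlinear log-Sobolev inequalities. arXiv:2510.04030.
\bibitem{Y2} L. Yu. Sharp small-volume isoperimetry from log-Sobolev inequalities. arXiv:2609.23537.
\bibitem{Y3} L. Yu. Dimension-free isoperimetry near Gaussian contact points. arXiv:2610.18351.
\end{thebibliography}

\end{document}
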